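# One Early Bargain: A Short Proof of the Shelf-Life Revenue Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a monopolist who commits to a schedule of prices for a good that buyers can store, at linear cost, and that spoils after $d$ days. Ashari Ghomi, Borodin and Lev [1] showed that she can always earn a $1/d$ share of her no-storage revenue, and that no larger share can be guaranteed. We give a short proof of this theorem. Tightness follows from looking at the first day on which anything is consumed, with no analysis of optimal prices.

The proof also yields the guarantee $(1-r)/d$ for goods that keep a fraction $r<1$ of their value after $d$ days. This guarantee and its tightness are stated without proof in [1]. We show that the tightness claim holds when $r=0$ or $d=1$, and is false in every other case.

## 1 Introduction

A seller whose product must be consumed at once can treat each day as a separate market. Storage links these markets, since a low price meant for today's buyers is also available to those who will need the product later. An expiry date weakens the link, and it is natural to ask how much revenue it protects.

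Ashari Ghomi, Borodin and Lev [1] answered this question for pre-announced prices, known valuations and linear storage costs. Let $M$ be the optimal revenue when storage is impossible. Their main theorem [1, Theorems 4.4 and 4.5] says that with a shelf-life of $d$ days the seller can always earn $M/d$, and that for every $\epsilon>0$ some instance holds her below $(1+\epsilon)M/d$.

Most of their proof concerns the second statement. It calibrates the values so that $d$ constant prices earn exactly the same revenue, argues that one of these is optimal among all schedules, and then estimates $M$. Positive storage costs are treated by a separate scaling remark.

We replace these steps with one observation. Suppose that values grow quickly over time and quantities shrink at the same rate, so that each of $d$ days is worth $M/d$. *Whichever day is served first, its price is a bargain for all later days, which therefore pay almost nothing in total.* This applies directly to every schedule and every linear storage cost. For the first statement we keep the averaging argument of [1], and add a discount that makes it cover degradable goods as well.

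Section 4 contains both proofs. Section 4.1 is not needed for them. It examines the further claim [1, Theorem 4.7] that $(1-r)M/d$ is the best guarantee when expired goods keep a fraction $r$ of their value. We prove this claim for $r=0$ and for $d=1$, and refute it for all $d\ge2$ and $0<r<1$.

## 2 Related Work

Price commitment for storable goods was studied by Dudine, Hendel and Lizzeri [4] for divisible goods, and by Berbeglia, Rayaprolu and Vetta [2] for indivisible ones. The fact that an earlier price plus storage caps what a later buyer pays appears as Lemma 3.1 of [2], and our tightness argument rests on the same comparison.

The closest work is [1]. The model, the main theorem, the averaging over residue classes and the geometrically shrinking demand all come from there. We know of no other proof of the theorem, and of no earlier correction to its fractional version.

Two other ingredients are standard. Geometric values with inversely proportional quantities are a form of the equal-revenue construction; Liu, Shan and Wang [5, Theorem 3], for example, use one in a different pricing problem. Discounting a good until it beats an inferior substitute is the usual incentive constraint of quality screening, as in Mussa and Rosen [6].

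In a neighbouring model, Besbes and Lobel [3] study cyclic schedules for buyers who choose a purchase day from a bounded window. Their buyers wait instead of storing.

## 3 Model

We use the model of [1]. A seller with unlimited supply announces non-negative prices $p_1,\dots,p_T$ in advance. She may *close* a day by setting its price above every value. Day $t$ has known values $v(1,t)\ge\dots\ge v(N,t)\ge0$, which can be read in two ways.

**Multi-buyer.** They are the values of $N$ buyers, each of whom consumes at most one unit a day.

**Single-buyer.** They are the marginal values of one buyer, whose freshest units are matched with the largest values.

A unit bought on day $s$ and consumed on day $t\ge s$ incurs a storage cost $c(t-s)$, where $c\ge0$. It is *fresh* if $t-s<d$, where $d\ge1$ is an integer. Otherwise it is *stale*, and its value is multiplied by $r\in[0,1)$. Perishable goods are the case $r=0$.

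Buyers maximize value minus price minus storage cost. As in [1], a buyer who is indifferent about buying does buy, and ties between purchase days are resolved in favour of less storage.

We call a pair $(i,t)$ with $v(i,t)>0$ a *request* of day $t$. The following observation lets us treat both settings together.

**Observation 1.** *Requests act independently. A request of day $t$ with value $v$ picks the latest day $s\le t$ that maximizes*

$$
\begin{cases} v-p_s-c(t-s) & \text{if } t-s<d,\\ rv-p_s-c(t-s) & \text{otherwise.}\end{cases}
$$

*It is served, and pays $p_s$, exactly when this maximum is non-negative.*

*Proof.* Prices and storage costs add over units, and in the multi-buyer setting so do values. For a single buyer, matching the freshest units with the largest values is the most valuable assignment of units to requests. Nothing changes, therefore, if the buyer chooses the assignment freely. In both settings, utility is then a sum of one term per request, and no constraint links the terms. ∎

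## 4 $d$-Day Shelf-Life

Let $x_t$ be an optimal price for day $t$ on its own. Let $M_t$ be its revenue, namely $x_t$ times the number of day-$t$ requests with value at least $x_t$. The no-storage revenue is $M=\sum_t M_t$. We write $R$ for the optimal revenue when storage is allowed.

The main theorem of [1] is the case $r=0$ of the next two results.

**Theorem 2.** *For all $d\ge1$, $0\le r<1$ and $c\ge0$, every instance has $R\ge(1-r)M/d$.*

*Proof.* Choose a residue class modulo $d$ on which the $M_t$ sum to at least $M/d$. Charge $(1-r)x_t$ on each day $t$ of this class, and close all other days.

On an open day $t$, a request with value $v\ge x_t$ gets utility $v-(1-r)x_t\ge rv\ge0$ by buying on the spot. Any earlier open day supplies a stale unit, and so gives at most $rv$. Hence the request buys on day $t$, and that day earns at least $(1-r)M_t$. ∎

As noted in [1] for $r=0$, this bound does not need the storage cost to be linear. Replacing a stale unit by one bought on the spot never increases inventory, so the comparison holds for any monotone storage cost.

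Next we show that the factor $1/d$ cannot be improved.

**Theorem 3.** *For all $d\ge1$, $0\le r<1$, $c\ge0$ and $\epsilon>0$, some instance has $R<(1+\epsilon)M/d$.*

*Proof.* Let $T=d$, so that nothing goes stale. For a large integer $a$, give day $t$ exactly $a^{d-t}$ requests, each of value $a^t$. Every day is worth $a^d$, so $M/d=a^d$.

Fix any prices under which some request is served, and let $t$ be the first day with a served request. The requests of day $t$ pay at most $a^d$ in total, and one of them buys on a day $s\le t$ with $p_s\le a^t$.

Every later request could also buy on day $s$, so it pays at most $a^t+cd\le(1+cd)a^t$. There are at most $d\,a^{d-t-1}$ later requests. The revenue is therefore at most

$$
a^d+d(1+cd)\,a^{d-1}=\Bigl(1+\frac{d(1+cd)}{a}\Bigr)\frac Md .
$$

Take $a>d(1+cd)/\epsilon$. ∎

Appending days without requests gives such an instance for every horizon $T\ge d$. This completes the proof of the main theorem. Table 1 illustrates the argument.

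| Day | 1 | 2 | 3 |
|---|---|---|---|
| Number of requests | 100 | 10 | 1 |
| Value of each request | 10 | 100 | 1000 |
| Cap on total revenue if this day is served first | 1110 | 1100 | 1000 |

*Table 1: The instance of Theorem 3 with $d=3$, $a=10$ and $c=0$. Here $M=3000$.*

### 4.1 $d$-Day Fractional Value

For general $r$, Theorem 2 is Theorem 4.6 of [1]. Theorem 4.7 of [1] asserts a matching bound: for every small $\epsilon>0$, some instance has $R<(\frac{1-r}{d}+\epsilon)M$. Theorem 3 proves this for $r=0$. The same construction over a long horizon proves it for $d=1$.

**Theorem 4.** *For all $d\ge1$, $0\le r<1$, $c\ge0$ and $\epsilon>0$, some instance has $R<(1-r+\epsilon)M$.*

*Proof.* Give each day $t\le T$ exactly $a^{T-t}$ requests of value $a^t$. Then $M=Ta^T$, which is also the sum of all values.

As before, the first served day $t$ pays at most $a^T$, and some day $s\le t$ has $p_s\le a^t$. A later request of value $v$ can get utility at least $rv-a^t-cT$ from day $s$, so it pays at most $(1-r)v+(1+cT)a^t$. There are at most $Ta^{T-t-1}$ later requests. Hence

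$$
R\le a^T+(1-r)M+T(1+cT)a^{T-1}=\Bigl(1-r+\frac1T+\frac{1+cT}{a}\Bigr)M.
$$

Take $T$ large, and then $a$ large. ∎

One might expect the losses in Theorems 3 and 4 to multiply, but they do not. Stale goods compete with fresh ones only after day $d$. By then the seller can separate two consecutive days, by selling to the first so early that those units are stale on the second.

**Theorem 5.** *For all $d\ge1$, $0\le r<1$ and $c\ge0$, every instance has*

$$
R\ \ge\ \frac{1-r}{\,d-r(d-1)/2\,}\,M .
$$

*Proof.* Call day $t$ *exposed* if $d<t\le T$ and $rx_t>cd$. Let $E$ be the sum of $M_t$ over the exposed days. Note that a stale purchase gives a request of value $v$ utility at most $rv-cd$. We use two families of schedules.

*One day in every $d$.* Open a single residue class modulo $d$. Charge $(1-r)x_t$ on its exposed days and the full price $x_t$ on its other days.

Consider a request with value $v\ge x_t$ on an open day $t$. If $t$ is exposed, the request buys on the spot, as in Theorem 2. If $t$ is not exposed, there are two cases. Either $t\le d$, and no earlier day is open, or $rx_t\le cd$, and

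$$
rv-cd\le r(v-x_t)\le v-x_t .
$$

In both cases the request again buys on the spot. Summing over the $d$ classes gives

$$
dR\ \ge\ M-rE. \tag{1}
$$

*Two days in every $d+1$.* Partition the integers into blocks $\{s,\dots,s+d\}$ of length $d+1$. In each block, set prices as follows.

- If day $s+d-1$ is exposed, open day $s$ at price $(1-r)x_{s+d-1}$. Day $s$ exists because $s+d-1>d$.
- If day $s+d$ is exposed, open day $s+d$ at price $(1-r)x_{s+d}$.
- Close every other day.

Fresh units for day $s+d-1$ come from days $s,\dots,s+d-1$, and those for day $s+d$ come from days $s+1,\dots,s+d$. So if $t$ is one of these two days and is exposed, the day opened for it is its only source of fresh units. From that source, a request of day $t$ with value $v\ge x_t$ gets at least

$$
v-(1-r)x_t-c(d-1)\ \ge\ rv-cd\ >\ 0 .
$$

A stale purchase is no better and needs more storage. Thus the request pays $(1-r)x_t$, and the requests of day $t$ pay at least $(1-r)M_t$ in total.

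There are $d+1$ such partitions, and each day is among the last two of its block in exactly two of them. Summing over the partitions gives

$$
(d+1)R\ \ge\ 2(1-r)E. \tag{2}
$$

Multiply (1) by $2(1-r)$, multiply (2) by $r$, and add. The terms in $E$ cancel, leaving $\bigl(2d-r(d-1)\bigr)R\ge2(1-r)M$. ∎

**Corollary 6.** *Fix $d\ge1$ and $0\le r<1$. The infimum of $R/M$ over instances with $M>0$ equals $(1-r)/d$ if and only if $r=0$ or $d=1$. This holds whether $c\ge0$ is fixed or chosen as part of the instance.*

*Proof.* If $r=0$ or $d=1$, combine Theorem 2 with Theorem 3 or Theorem 4, respectively. Otherwise $r(d-1)>0$, and Theorem 5 gives a strictly larger lower bound that does not depend on $c$. ∎

For example, take $d=2$ and $r=1/2$. Theorem 4.7 of [1] would give instances with $R/M$ arbitrarily close to $1/4$, whereas every instance has $R\ge\frac27M$.

## 5 Conclusion and Future Directions

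The tight bound $M/d$ for perishable goods follows from two short arguments. The seller secures it by opening every $d$-th day. When values rise steeply and quantities fall to match, she can do little better, because the first day she serves caps what all later days pay.

For degradable goods with $d\ge2$ and $0<r<1$, we have placed the worst-case value of $R/M$ between

$$
\frac{1-r}{d-r(d-1)/2}\qquad\text{and}\qquad\min\Bigl\{\frac1d,\ 1-r\Bigr\},
$$

but we have not determined it. Finding it would be a natural first step towards the problem, raised in [1], of goods that lose their value in several stages.
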